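# The price of adaptation for an arbitrary null hypothesis in the discrete regression scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function is observed at $n$ equispaced points in Gaussian noise of known variance. A null class is tested against Hölder alternatives of unknown smoothness, separated from it in the $L_2$-norm. The price of adaptation is the factor by which the noise variance must be multiplied to make the problem with known smoothness as hard as the adaptive one, up to a nearly parametric term and a discretization term in the separation. For a simple null hypothesis such as $f=0$, this price is $\sqrt{\log\log n}$. We determine its worst order over all null classes. If both problems use the same Hölder balls and the smoothness range extends above $1/2$, the worst order is $\log\log n$, and we construct a fixed convex null class which forces it. If the balls of the non-adaptive problem are five times larger, or if the null class is a cone, the worst order is $\sqrt{\log\log n}$. No entropy or smoothness condition on the null class is needed.

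*Mathematics Subject Classification:* 62G10, 62G08; Secondary 62C20

*Key words or phrases:* Adaptive testing – Composite null hypothesis – Minimax lower bound – Price of adaptation – Regression model

## 1. Introduction

The minimax rate for detecting a signal of smoothness $\beta$ in the $L_2$-norm is $n^{-2\beta/(4\beta+1)}$ (Ingster 1993). Spokoiny (1996) showed that, when $\beta$ is unknown, $n$ must be replaced by $n/t_n$, where
$$t_n=\sqrt{\log\log n}.$$
Exact constants are studied in Ingster and Suslina (2003) and Ji and Nussbaum (2017). The same loss appears for parametric null hypotheses in Horowitz and Spokoiny (2001) and for linear ones in Baraud, Huet and Laurent (2003). The closest work to ours is Gayraud and Pouet (2005), whose null class may be nonparametric, provided that it lies in the smoothest Hölder ball and has small entropy. In these works the square root comes from the nearly Gaussian tail of an explicit quadratic statistic.

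For a large null class the optimal test need not be quadratic, and the rate depends on the shape of the class; see Juditsky and Nemirovski (2002) and Blanchard, Carpentier and Gutzeit (2018). One can still ask how much is lost by not knowing $\beta$. The only general argument we know combines majority vote with a union bound over about $\log n$ tests, and gives the loss $t_n^2$. That larger loss does occur when the separation is measured at a single point (Armstrong 2015).

This paper determines how far the loss $t_n$ of Gayraud and Pouet extends, for Gaussian errors of known variance. It extends to every null class, if the non-adaptive benchmark is computed over Hölder balls five times larger. For cones, such as the monotone or the convex functions, no enlargement is needed. In general the enlargement cannot be removed: when the smoothness range extends above $1/2$, we construct a convex class of piecewise Hölder functions for which the loss is $t_n^2$.

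The positive result is proved by transforming lower bounds. From priors that defeat all adaptive tests, we build priors that defeat all tests for one value of $\beta$ at variance of order $t_n$. The same method shows that, in any Gaussian mean testing problem, reducing the error to $\delta$ costs a factor of order $\sqrt{\log(1/\delta)}$ in the variance, together with a parametric increase of the separation. This dependence on $\delta$ is known for particular problems (Diakonikolas, Gouleakis, Peebles and Price 2018; Kim 2026). We are not aware of an earlier statement for arbitrary composite hypotheses.

Section 2 sets up the framework. Section 3 describes the example and the test used to analyse it. The results are stated in Section 4 and discussed in Section 5. Section 6 contains their proofs, and two lemmas are proved in the Appendix.

## 2. Model and adaptive minimax framework

We observe
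$$Y_i=f(i/n)+\xi_i,\qquad i=1,\dots,n.$$
Fix $C,M>0$ and $\mathcal T=[\beta_\star,\beta^\star]$, with $1/4<\beta_\star<\beta^\star$. For an integer $k\ge0$ and $\beta\in(k,k+1]$, let $\Sigma_\beta$ be the set of functions on $[0,1]$ such that
$$|f^{(k)}(x)-f^{(k)}(y)|\le C|x-y|^{\beta-k},\qquad \|f\|_\infty\le M,$$
and also $\|f'\|_\infty\le M$ if $k\ge1$. These are the classes of Gayraud and Pouet (2005). They are convex, symmetric and compact in the supremum norm, and they decrease with $\beta$ on each interval $(k,k+1]$. The class $\lambda\Sigma_\beta$ has constants $\lambda C$ and $\lambda M$.

A *null class* $\mathcal F_0$ is any nonempty set of everywhere defined, square integrable functions on $[0,1]$. Put $d(f,\mathcal F_0)=\inf_{f_0\in\mathcal F_0}\|f-f_0\|_2$ and
$$\Lambda_\lambda(\beta,r)=\{f\in\lambda\Sigma_\beta:\ d(f,\mathcal F_0)\ge r\}.$$
When the errors are i.i.d. $N(0,u\sigma^2)$, the minimax risk against a set $\Lambda$ is
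$$R_n(u,\Lambda)=\inf_\Delta\Big\{\sup_{f_0\in\mathcal F_0}E_{f_0}\Delta+\sup_{f\in\Lambda}E_f(1-\Delta)\Big\},$$
with $R_n(u,\emptyset)=0$. Tests take values in $[0,1]$; rounding them at most doubles the risk. The risk is nondecreasing in $u$ and in $\Lambda$, and subadditive in $\Lambda$.

The non-adaptive separation radius is
$$\rho_{n,\lambda}(u,\beta)=\inf\{r>0:\ R_n(u,\Lambda_\lambda(\beta,r))\le1/2\},$$
and our benchmark is
$$r_{n,\lambda}(u,\beta)=\rho_{n,\lambda}(u,\beta)+n^{-\beta}+t_nn^{-1/2}.\tag{1}$$
The last two terms are negligible compared with $n^{-2\beta/(4\beta+1)}$. The adaptive risk at $A$ times the benchmark is
$$\bar R_{n,\lambda}(u,A)=R_n\Big(1,\ \bigcup_{\beta\in\mathcal T}\Lambda_1\big(\beta,A\,r_{n,\lambda}(u,\beta)\big)\Big).$$
Thus the adaptive test always faces the original variance and the original balls. Only the benchmark depends on $u$ and $\lambda$.

**Definition 1.** *A sequence $u_n\ge1$ is a sufficient loss for $\mathcal F_0$ with enlargement $\lambda$ if $\bar R_{n,\lambda}(cu_n,A)\to0$ for some constants $c,A\ge1$.*

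For $\mathcal F_0=\{0\}$ and $1\le u\le\log n$, the radius $\rho_{n,\lambda}(u,\beta)$ is of order $(n/u)^{-2\beta/(4\beta+1)}$ for every fixed $\lambda$. In that case Definition 1 is the usual replacement of $n$ by $n/u_n$. We change the variance rather than $n$ because an irregular null class may look unrelated on two different grids.

## 3. Null class and test procedure for the example

In this section $\beta^\star>1/2$. Fix $\beta_0$ with $\max(\beta_\star,1/2)<\beta_0<\beta^\star$, and let $\gamma=\min(\beta_0,1)$.

For $j\ge1$, cut $I_j=(2^{-j},2^{1-j}]$ into $m_j=2^{j^2-j}$ cells of length $h_j=2^{-j^2}$, with left endpoints $z_{jk}$. Let $\psi$ be a smooth function with compact support in $(0,1)$ and $\|\psi\|_2=1$, orthogonal to the polynomials of degree less than $\beta^\star$. The functions
$$\chi_j=2^{j/2}\mathbb 1_{I_j},\qquad \psi_{jk}(x)=h_j^{-1/2}\psi\Big(\frac{x-z_{jk}}{h_j}\Big),\qquad j\ge1,\ 1\le k\le m_j,$$
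are orthonormal. Let $\Pi$ be the projection onto their closed span.

The null class $\mathcal F_0^*$ consists of the functions $M-g$ such that $g(0)=0$, $\Pi g=0$, and
$$|g(x)-g(y)|\le C_0|x-y|^\gamma\quad\text{whenever $x$ and $y$ lie in the same $I_j$.}\tag{2}$$
The constant $C_0$ is fixed in Section 6.2. This class is convex and does not depend on $n$. Each such $g$ has mean zero on every $I_j$, so $\|g\|_\infty\le C_0$.

Define $\beta_j=\beta_j(n)$ and $\mathcal J_n$ by
$$nh_j^{2\beta_j+1}=1,\qquad \mathcal J_n=\{j:\ \beta_0\le\beta_j\le\beta^\star\}.\tag{3}$$
The elements of $\mathcal J_n$ and its cardinality are all of order $\sqrt{\log n}$.

We now give a test for known smoothness $\beta_j$ and variance $u\sigma^2$. Let $X(x)=M-Y_{\lceil nx\rceil}$, $\tilde\xi(x)=\xi_{\lceil nx\rceil}$ and $\ell=\lceil\log_2n\rceil$. Let $\Pi_j$ be the projection onto the span of $\chi_1,\dots,\chi_\ell$ and of the $\psi_{ik}$ with $i<j$, and let $d_j$ be its rank. Set
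$$T_1=\int_0^{2^{1-j}}X(x)\,dx,\qquad T_2=\|\Pi_jX\|_2^2-E\|\Pi_j\tilde\xi\|_2^2 .$$
For a large constant $\kappa$, the test rejects when
$$T_1\ge\kappa\sqrt{u2^{-j}/n}\qquad\text{or}\qquad T_2\ge\kappa u\sqrt{d_j}/n.\tag{4}$$

The idea is that $M-f\ge0$ under the alternative, so the linear statistic $T_1$ controls the oscillations of $f$ at scale $h_j$. The null class makes each scale count on its own interval only. An adaptive test must therefore examine many independent linear statistics, and for linear statistics the union bound costs the full factor $t_n^2$.

## 4. Assumptions and results

We use the following assumptions.

**(A1)** The errors are i.i.d. centered Gaussian with known variance.

**(A2)** $\beta^\star>1/2$.

**Theorem 1.** (Upper bound for the loss) *Assume (A1). There are a universal constant $c_0$, and constants $A,n_0$ depending only on $C,M,\sigma$, such that for all $n\ge n_0$ and every null class $\mathcal F_0$:*

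1. $\bar R_{n,5}(c_0t_n,A)\le\lceil\beta^\star\rceil e^{-t_n}$;
2. $\bar R_{n,1}(c_0t_n,A)\le\lceil\beta^\star\rceil e^{-t_n}$ *if $\mathcal F_0$ is a cone, that is, $a\mathcal F_0=\mathcal F_0$ for all $a>0$;*
3. $\bar R_{n,1}(c_0t_n^2,A)\le\lceil\beta^\star\rceil e^{-t_n}$.

Part 3 is the standard majority vote bound. The next theorem shows that it cannot be improved.

**Theorem 2.** (Lower bound) *Assume (A1) and (A2), and let $\mathcal F_0=\mathcal F_0^*$. For every sequence $u_n\ge1$ with $u_n=o(\log\log n)$ and every $A>0$,*
$$\bar R_{n,1}(u_n,A)\longrightarrow1 .$$

Part 1 of Theorem 1 follows from a dimension-free transfer of lower bounds. For $\Theta_0,\Theta\subset\mathbb R^d$, let $\mathcal R_s(\Theta_0,\Theta)$ be the minimax sum of errors for testing $\theta\in\Theta_0$ against $\theta\in\Theta$ from one observation of $N(\theta,sI_d)$. Let $\mathbb B(r)$ be the closed Euclidean ball of radius $r$ about the origin.

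**Proposition 1.** *For every $\alpha\in(0,1)$, the following holds for all $c\ge c(\alpha)$. Let $t\ge1$ and $J\le e^{t^2}$. Let $K_1\subset\dots\subset K_J$ be compact, convex and symmetric subsets of $\mathbb R^d$, let $\Theta_j\subset K_j$ for $1\le j\le J$, and let $\Theta_0$ be any nonempty subset of $\mathbb R^d$. If*
$$\mathcal R_1\Big(\Theta_0,\bigcup_{j=1}^J\Theta_j\Big)>e^{-t},$$
*then for some $j$,*
$$\mathcal R_{ct}\Big(\Theta_0,\ \Theta_j+\big(4K_j\cap\mathbb B(ct)\big)\Big)\ge1-\alpha .$$

The same tools give the statement on small error probabilities.

**Proposition 2.** *For every $\alpha\in(0,1)$ there is $c=c(\alpha)$ such that, for all $t\ge1$ and all nonempty $\Theta_0,\Theta\subset\mathbb R^d$,*
$$\mathcal R_1(\Theta_0,\Theta)>e^{-t^2}\quad\Longrightarrow\quad\mathcal R_{ct}\big(\Theta_0,\Theta+\mathbb B(ct)\big)\ge1-\alpha .$$

## 5. Comments

**Optimality of the two losses.** Take $\mathcal F_0=\{0\}$, which is a cone. Theorem 2 of Gayraud and Pouet (2005) states that, for every $\alpha<1$, the adaptive risk at separation $a(n/t_n)^{-2\beta/(4\beta+1)}$ is at least $\alpha+o(1)$ when $a$ is small. Hence no loss $o(t_n)$ is sufficient, whatever the fixed enlargement. The worst loss over all null classes is therefore of order $t_n$ with enlargement $5$ and, under (A2), of order $t_n^2$ without enlargement.

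**The role of nesting.** Proposition 1 is false for classes which are not nested. In $\mathbb R^J$, let $a^2=\frac12\log J$, $\Theta_0=\{a\mathbf 1\}$ and $\Theta_j=\{a(\mathbf 1-e_j)\}$, and let $K_j$ be the segment joining $\pm a(\mathbf 1-e_j)$. The uniform mixture of the alternatives has $\chi^2$-divergence $(e^{a^2}-1)/J\to0$ from the null. Yet the $j$-th coordinate separates $\Theta_0$ from the whole line spanned by $K_j$, at any variance $o(\log J)$.

**Origin of the tools.** The proof of Proposition 1 uses the smoother alternatives as a substitute for the null hypothesis, which need not be smooth. They are located by a dyadic search, similar to the common-prefix device of Bun, Nissim, Stemmer and Vadhan (2015) in differential privacy. Lemma 1 refines the proof of Talagrand's transport inequality through Föllmer's drift (Lehec 2013). Lemma 2 replaces a perturbation that may depend on the noise by one that does not. It is in the spirit of the comparison of adaptive and oblivious adversaries by Blanc and Valiant (2025). The square root arises in that lemma, because the added noise is used twice.

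**Scope.** Theorem 1 compares adaptive and non-adaptive radii without computing either, and the tests in parts 1 and 2 are not explicit. Unlike the upper bound of Gayraud and Pouet, it requires Gaussian errors of known variance. The class $\mathcal F_0^*$ is not contained in $\Sigma_{\beta^\star}$, so it lies outside their assumptions. We do not know whether the enlargement can be dropped for all null classes contained in $\Sigma_{\beta^\star}$, or whether $5$ can be replaced by any $\lambda>1$.

## 6. Proofs

Let $\varphi_s$ be the density of $N(0,sI_d)$. We write $\mathrm{KL}$ for relative entropy and $\mathrm{TV}$ for total variation distance. We use four classical facts.

**(F1)** (Kraft 1955; Le Cam 1986.) $\mathcal R_s(\Theta_0,\Theta)$ is the supremum of $\int(\mu_0*\varphi_s)\wedge(\mu*\varphi_s)$ over finitely supported probability measures $\mu_0$ on $\Theta_0$ and $\mu$ on $\Theta$. The integral is a lower bound for the risk for arbitrary priors as well.

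**(F2)** (Reverse hypercontractivity; Borell 1982.) Let $Z,\tilde Z$ be jointly Gaussian standard vectors with cross-covariance $\frac12I_d$. For $F,G\ge0$,
$$E[F(Z)G(\tilde Z)]\ge\big(E\sqrt{F(Z)}\big)^2\big(E\sqrt{G(Z)}\big)^2.$$

**(F3)** (Entropy decay, equivalent to the logarithmic Sobolev inequality of Gross 1975.) For every law $\mu$ and all $s,k>0$,
$$\mathrm{KL}(\mu*\varphi_k\,\|\,\varphi_{s+k})\le\frac{s}{s+k}\,\mathrm{KL}(\mu\,\|\,\varphi_s).$$

**(F4)** (Föllmer; see Lehec 2013.) Let $\mathbb Q$ have finite entropy relative to the Wiener measure $\mathbb W$ on $[0,s]$, and let $W$ be the coordinate process. There is an adapted process $a$ such that $W_r-\int_0^ra$ is a $\mathbb Q$-Brownian motion and $\mathrm{KL}(\mathbb Q\|\mathbb W)=\frac12E_{\mathbb Q}\int_0^s|a_r|^2dr$.

### 6.1. Proof of Theorem 1

Let $c_0\ge26$ be admissible in Proposition 1 for $\alpha=1/4$. Take $(\lambda,u)=(5,c_0t_n)$ for part 1 and $(\lambda,u)=(1,c_0t_n^2)$ for part 3. Write $\rho(\beta)=\rho_{n,\lambda}(u,\beta)$ and $r(\beta)=r_{n,\lambda}(u,\beta)$. Let $A\ge2$ and let $n$ be large, so that $t_n>1$.

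*Reduction to a finite nested family.* By subadditivity, it suffices to bound by $e^{-t_n}$ the risk against the union over $\mathcal T\cap(k,k+1]$, for each $k$. By (F1) we may restrict $\beta$ to a finite subset $\mathcal T'$ of this interval. We discard the $\beta$ for which $\Lambda_1(\beta,Ar(\beta))$ is empty.

The remaining radii are bounded. Indeed, let $\delta=d(0,\mathcal F_0)$. For $0<r\le\delta-5M$, the set $\Lambda_\lambda(\beta,r)$ is all of $\lambda\Sigma_\beta$. Hence either $\rho(\beta)=0$ or $\rho(\beta)\ge\delta-5M$. In the second case, nonemptiness gives
$$2\rho(\beta)\le\delta+M\le\rho(\beta)+6M.$$
Thus $n^{-1/2}<r(\beta)\le6M+2$ on $\mathcal T'$.

Let $J=\lceil\log_2((6M+2)\sqrt n)\rceil$, so that $J\le\log n=e^{t_n^2}$ for large $n$. For $1\le j\le J$ put
$$b_j=\min\{\beta\in\mathcal T':\ r(\beta)\le2^jn^{-1/2}\},\qquad \Lambda^j=\Lambda_1\big(b_j,\,A2^{j-1}n^{-1/2}\big),$$
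omitting the indices for which no such $\beta$ exists. The classes $\Sigma_{b_j}$ increase with $j$. If $2^{j-1}<\sqrt n\,r(\beta)\le2^j$, then $\Lambda_1(\beta,Ar(\beta))\subset\Lambda^j$. It remains to prove
$$R_n\Big(1,\bigcup_j\Lambda^j\Big)\le e^{-t_n}.\tag{5}$$

*Part 1.* Suppose that (5) fails. Apply Proposition 1 with $t=t_n$ to the images of $\mathcal F_0$, $\Lambda^j$ and $\Sigma_{b_j}$ under the map $f\mapsto(f(i/n)/\sigma)_{i\le n}$. For some $j$ we obtain $R_n(c_0t_n,\Lambda')\ge3/4$, where
$$\Lambda'=\Big\{f+g:\ f\in\Lambda^j,\ g\in4\Sigma_{b_j},\ \sum_ig(i/n)^2\le(c_0\sigma t_n)^2\Big\}.$$
Comparing $g$ with the step function $g(\lceil nx\rceil/n)$ and using (1) gives
$$\|g\|_2\le c_0\sigma t_nn^{-1/2}+4(C\vee M)\,n^{-\min(b_j,1)}\le c_1r(b_j),$$
where $c_1=c_0\sigma+4(C\vee M)$. Take $A\ge2c_1+2$. Then $f+g\in5\Sigma_{b_j}$ and
$$d(f+g,\mathcal F_0)\ge(A/2-c_1)\,2^jn^{-1/2}\ge r(b_j)>\rho(b_j).$$
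The definition of $\rho(b_j)$ now gives $R_n(c_0t_n,\Lambda')\le1/2$, a contradiction.

*Part 2.* For a cone, dividing the observations by $5$ shows that
$$\rho_{n,5}(u,\beta)=5\rho_{n,1}(u/25,\beta)\le5\rho_{n,1}(u,\beta).$$
Apply part 1 and replace $A$ by $5A$.

*Part 3.* Let $m=\lfloor c_0t_n^2\rfloor\ge25t_n^2$. Since $\Lambda^j\subset\Lambda_1(b_j,r(b_j))$, some test has risk at most $3/5$ against $\Lambda^j$ at variance $m\sigma^2$. Draw independent $G_1,\dots,G_m\sim N(0,m\sigma^2I_n)$, with average $\bar G$. The vectors $Y+G_l-\bar G$ are $m$ independent samples at that variance.

Average the test over these samples. Its expectations under the two hypotheses are separated by $2/5$, so Hoeffding's inequality gives
$$R_n(1,\Lambda^j)\le2e^{-2m/25}\le2(\log n)^{-2}.$$
Summing over $j$ proves (5) for large $n$. ∎

### 6.2. Proof of Theorem 2

Here $c$ denotes positive constants independent of $n$, $j$, $u$ and $\beta$. All asymptotic statements are uniform over $j\in\mathcal J_n$ and $1\le u\le t_n^2$. For large $n$, both $m_j$ and $d_j$ exceed a fixed positive power of $n$, and
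$$2^j=n^{o(1)},\qquad ud_j\le3um_{j-1}=12u\,4^{-j}m_j\le m_j.\tag{6}$$

*First, we compute the distance to the null class.* Let $f\in\Sigma_\beta$ with $\beta_0\le\beta\le\beta^\star$, and let $g=M-f$, so that $0\le g\le2M$. Taylor's formula and the vanishing moments of $\psi$ give
$$|\langle g,\psi_{ik}\rangle|\le ch_i^{\beta+1/2}.\tag{7}$$
Hence $\sum_k\langle g,\psi_{ik}\rangle\psi_{ik}$ is bounded by $ch_i^\beta$ and has Lipschitz constant at most $ch_i^{\beta-1}$. Its $\gamma$-Hölder constant is therefore at most $c$, while that of $g$ is at most $C\vee M$.

We can thus fix $C_0$ so that $g-\Pi g$ satisfies (2) for all such $f$. Giving $g-\Pi g$ the value $0$ at the origin, we conclude that
$$d(f,\mathcal F_0^*)=\|\Pi g\|_2.\tag{8}$$

Since $g\ge0$, we also have $|\langle g,\psi_{ik}\rangle|\le ch_i^{-1/2}\int_{z_{ik}}^{z_{ik}+h_i}g$. Multiplying by (7) and summing gives
$$\sum_{i\ge j}\sum_k\langle g,\psi_{ik}\rangle^2\le ch_j^\beta\int_0^{2^{1-j}}g.\tag{9}$$

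*Second, we bound the non-adaptive radius.* Let $f\in\mathcal F_0^*\cup\Sigma_{\beta_j}$, $g=M-f$ and $\tilde g(x)=g(\lceil nx\rceil/n)$. At most $\ell+1$ intervals $((i-1)/n,i/n]$ fail to lie in a single $I_l$. On these, $|\tilde g-g|\le c$, and elsewhere $|\tilde g-g|\le cn^{-\gamma}$. As $\gamma>1/2$,
$$\|\tilde g-g\|_2^2=o\big(\sqrt{d_j}/n\big),\qquad\int_0^{2^{1-j}}|\tilde g-g|=o\big(\sqrt{2^{-j}/n}\big).\tag{10}$$

For $w\in L_2$, the variable $\langle\tilde\xi,w\rangle$ is centered Gaussian with variance at most $u\sigma^2\|w\|_2^2/n$. Consequently
$$ET_1=\int_0^{2^{1-j}}\tilde g,\qquad \operatorname{Var}T_1\le\frac{u\sigma^22^{1-j}}n,$$
$$ET_2=\|\Pi_j\tilde g\|_2^2,\qquad \operatorname{Var}T_2\le2d_j\Big(\frac{u\sigma^2}n\Big)^2+\frac{4u\sigma^2}n\|\Pi_j\tilde g\|_2^2 .$$
Under the null hypothesis, $\Pi_jg=0$ and $\int_0^{2^{1-j}}g=0$. By (10) and Chebyshev's inequality, for $\kappa$ and $n$ large, the test (4) has first type error at most $1/4$. Its second type error is at most $1/4$ as soon as
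$$\int_0^{2^{1-j}}g\ge3\kappa\sqrt{u2^{-j}/n}\qquad\text{or}\qquad\|\Pi_jg\|_2^2\ge3\kappa u\sqrt{d_j}/n .$$

Suppose that $f\in\Sigma_{\beta_j}$ satisfies neither condition. We have $\sum_{i>\ell}\langle g,\chi_i\rangle^2\le4M^2/n$, and $h_j^{\beta_j}=(nh_j)^{-1/2}$ by (3). Hence (9) and (6) yield
$$\|\Pi g\|_2^2\le\frac{3\kappa u\sqrt{d_j}}n+\frac{4M^2}n+c\,h_j^{\beta_j}\sqrt{\frac{u2^{-j}}n}\le\frac{c\sqrt{um_j}}n .$$
By (8), the right-hand side bounds $\rho_{n,1}(u,\beta_j)^2$. The other two terms of (1) are of smaller order than the resulting bound, so
$$r_{n,1}(u,\beta_j)^2\le c\sqrt{um_j}/n.\tag{11}$$

*Third, we construct the alternatives.* Choose a smooth $\zeta\ge0$ with compact support in $(0,1)$ and $\int\zeta\psi\ne0$. Let $s_j=\lceil t_n\sqrt{m_j}\rceil$, which is at most $m_j$ for large $n$. For a subset $S\subset\{1,\dots,m_j\}$ of size $s_j$, set
$$g_{j,S}(x)=a\,h_j^{\beta_j}\sum_{k\in S}\zeta\Big(\frac{x-z_{jk}}{h_j}\Big),\qquad f_{j,S}=M-g_{j,S}.$$
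We have $g_{j,S}\ge0$ and $\|g_{j,S}^{(l)}\|_\infty\le a\|\zeta^{(l)}\|_\infty h_j^{\beta_j-l}$ for every $l$. Hence $f_{j,S}\in\Sigma_{\beta_j}$ when the constant $a>0$ is small. By (8) and (3),
$$d(f_{j,S},\mathcal F_0^*)^2\ge a^2\Big(\int\zeta\psi\Big)^2\,\frac{t_n\sqrt{m_j}}n .$$
Since $\sqrt{u_n}=o(t_n)$, comparison with (11) shows that $f_{j,S}\in\Lambda_1(\beta_j,Ar_{n,1}(u_n,\beta_j))$ for large $n$.

*Fourth, we bound the likelihood ratio.* Let $P_0$ be the law of the data at variance $\sigma^2$ under the constant function $M\in\mathcal F_0^*$. Let $L_j$ be the likelihood ratio, relative to $P_0$, of the uniform mixture over $S$ of the laws under $f_{j,S}$.

A cell of $I_j$ contains at most $2nh_j$ design points. Put $\eta=2a^2\|\zeta\|_\infty^2/\sigma^2$, and let $S,S'$ be independent and uniform. Then
$$E_0L_j^2=E\exp\Big(\sigma^{-2}\sum_ig_{j,S}(i/n)g_{j,S'}(i/n)\Big)\le Ee^{\eta|S\cap S'|}\le\exp\Big(\frac{s_j^2}{m_j}(e^\eta-1)\Big).$$
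The last step compares sampling without and with replacement (Hoeffding 1963, Theorem 4). As $s_j^2/m_j\le4t_n^2$, we can fix $a$ so small that $E_0L_j^2\le(\log n)^{1/4}$.

The intervals $I_j$ are disjoint, so the $L_j$ are independent under $P_0$, with mean one. Their average $\bar L$ over $\mathcal J_n$ satisfies
$$E_0(\bar L-1)^2\le\frac{(\log n)^{1/4}}{|\mathcal J_n|}\longrightarrow0 .$$
Every test has adaptive risk at least $1-\frac12E_0|\bar L-1|$, which tends to $1$. ∎

### 6.3. Proof of Proposition 1

We need two lemmas. The first represents a reweighted Gaussian mixture as a perturbed one, and controls the direction of the perturbation.

**Lemma 1.** *Let $\mu$ be a finitely supported probability measure on $\mathbb R^d$, let $p=\mu*\varphi_s$, and let $K$ be compact and convex. Let $\omega:\mathbb R^d\to(0,1]$ be smooth, with $s\nabla\log\omega\in K$ everywhere. Suppose that a probability density $q$ satisfies*
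$$q\le e^D\frac{\omega p}{\int\omega p},\qquad q\le e^{D'}p .$$
*Then $q$ is the density of a sum $\theta+Z+V+U$, where $\theta\in\operatorname{supp}\mu$, $Z\sim N(0,sI_d)$ is independent of $\theta$, $V\in K$, and*
$$E|U|^2\le2sD,\qquad E|U+V|^2\le2sD'.$$

**Lemma 2.** *Suppose that $\theta_0+Z_0=\theta_1+Z_1+V+U$, where, for $i=0,1$, the vector $\theta_i$ takes finitely many values and $Z_i\sim N(0,sI_d)$ is independent of $\theta_i$. No other independence is assumed. Let $\mu_0$ and $\mu_1$ be the laws of $\theta_0$ and $\theta_1+V$. For every $k>0$,*
$$\mathrm{TV}(\mu_0*\varphi_{s+2k},\ \mu_1*\varphi_{s+2k})\le\sqrt{\frac{E|U|^2}{8k}}+\frac{\sqrt{sE|V|^2}}{2k}.$$

By (F1), there are finitely supported priors $\pi_0$ on $\Theta_0$ and $\sum_jw_j\nu_j$ on the alternative, with $\nu_j$ a probability measure on $\Theta_j$, such that
$$\int q_0\wedge\bar q\ge e^{-t},\qquad\text{where}\quad q_0=\pi_0*\varphi_1,\quad q_j=\nu_j*\varphi_1,\quad\bar q=\sum_jw_jq_j .$$
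Let $H=\lceil\log_2J\rceil$, and add zero weights so that the index set is $\{1,\dots,2^H\}$. Put
$$\varepsilon=\frac{e^{-t}}{2(H+1)},\qquad D=\log(6\varepsilon^{-10}),\qquad D'=D+\log J .$$
Since $H+1\le4t^2$, we have $D\le33t$ and $D'\le34t^2$.

*First, we split the alternatives into a lower and an upper group.* Define $\tau_j=w_jq_j/(q_0\vee\bar q)$. Then
$$\sum_j\tau_j\le1,\qquad \tau_jq_0\le w_jq_j,\qquad q_0\sum_j\tau_j=q_0\wedge\bar q .$$
For a set $\Gamma$ of indices, write $\tau_\Gamma=\sum_{j\in\Gamma}\tau_j$, $w(\Gamma)=\sum_{j\in\Gamma}w_j$ and $m_\theta(\Gamma)=E\tau_\Gamma(\theta+Z)$, where $Z\sim N(0,I_d)$.

The total mass of $m_\theta$ is at most $1$, and its $\pi_0$-average is at least $e^{-t}$. Call $\theta$ *good* if this mass is at least $e^{-t}/2=(H+1)\varepsilon$. The good points have $\pi_0$-probability at least $(H+1)\varepsilon$.

For a dyadic block $\Gamma$ of indices, let $\Gamma^-$ and $\Gamma^+$ be its lower and upper halves, with $\Gamma^\pm=\Gamma$ for a singleton. Every good $\theta$ has a block such that
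$$m_\theta(\Gamma^-)\ge\varepsilon\quad\text{and}\quad m_\theta(\Gamma^+)\ge\varepsilon.\tag{12}$$
To find it, start from the full set and move to the heavier half as long as (12) fails. Each move loses less than $\varepsilon$, so a singleton reached after $H$ moves has mass at least $\varepsilon$.

Let $N_\Gamma$ be the set of good points assigned to $\Gamma$. Summing over all dyadic blocks,
$$\sum_\Gamma\pi_0(N_\Gamma)\ge(H+1)\varepsilon=\varepsilon\sum_\Gamma w(\Gamma).$$
We can therefore fix $\Gamma$ with $\pi_0(N_\Gamma)>0$ and $\pi_0(N_\Gamma)\ge\varepsilon w(\Gamma)$. By (12), $w(\Gamma^\pm)>0$. Let
$$\pi=\pi_0(\,\cdot\mid N_\Gamma),\qquad \nu^\pm=\sum_{j\in\Gamma^\pm}\frac{w_j}{w(\Gamma^\pm)}\,\nu_j .$$
The inequalities $\tau_jq_0\le w_jq_j$ and $\pi*\varphi_1\le q_0/\pi_0(N_\Gamma)$ give
$$\nu^\pm*\varphi_1\ge\varepsilon\,\tau_{\Gamma^\pm}\,(\pi*\varphi_1).\tag{13}$$

*Second, we show that the three mixtures overlap at variance 2.* Put $p=\pi*\varphi_2$ and $p^\pm=\nu^\pm*\varphi_2$. With $Z'$ an independent copy of $Z$, let
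$$e_\theta^\pm(y)=E[\tau_{\Gamma^\pm}(\theta+Z)\mid\theta+Z+Z'=y]\in[0,1].$$
Convolving (13) with $\varphi_1$ gives $p^\pm(y)\ge\varepsilon\sum_\theta\pi(\theta)\varphi_2(y-\theta)e^\pm_\theta(y)$. Hence
$$(p\wedge p^-\wedge p^+)(y)\ge\varepsilon\sum_\theta\pi(\theta)\,\varphi_2(y-\theta)\,e_\theta^-(y)\,e_\theta^+(y).$$
Two copies of $Z$ which are conditionally independent given $Z+Z'$ have cross-covariance $\frac12I_d$. Thus (F2), (12) and the bound $\sqrt x\ge x$ on $[0,1]$ yield
$$\int p\wedge p^-\wedge p^+\ge\varepsilon^5.\tag{14}$$

*Third, we isolate one alternative.* Write $p^+=\sum_jv_jp_j$, where $p_j=\nu_j*\varphi_2$, $v_j=w_j/w(\Gamma^+)$, and indices run over the elements of $\Gamma^+$ with positive weight. Set
$$\bar p_j=p^-+\sum_{i\le j}v_ip_i,\qquad \underline p_j=p^-+\sum_{i<j}v_ip_i,\qquad \omega_j=\frac{p^-}{\underline p_j}-\frac{p^-}{\bar p_j}=\frac{v_jp_j\,p^-}{\underline p_j\,\bar p_j}.$$
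Then $\omega_jp^-\le v_jp_j$, and the sum telescopes to $\sum_j\omega_j=p^+/(p^-+p^+)\le1$.

By nesting, each of $p_j,p^-,\underline p_j,\bar p_j$ has the form $\nu*\varphi_2$ for a positive measure $\nu$ on $K_j$. For such a function, $2\nabla\log(\nu*\varphi_2)(y)+y$ is a posterior mean and lies in $K_j$. The four terms in $y$ cancel in $\nabla\log\omega_j$, so
$$2\nabla\log\omega_j\in4K_j.\tag{15}$$

Let $o_j=\int(\omega_jp)\wedge(v_jp_j)$. The integrand is at least $\omega_j(p\wedge p^-)$. By the Cauchy–Schwarz inequality and (14),
$$\sum_jo_j\ge\int\frac{(p\wedge p^-\wedge p^+)^2}{p^-+p^+}\ge\frac{\varepsilon^{10}}2 .$$
On the other hand, $\sum_j(\int\omega_jp+v_j+1/J)\le3$. Some $j$ therefore satisfies
$$o_j\ge e^{-D}\Big(\int\omega_jp+v_j+\frac1J\Big).$$
For this $j$, the density $q=((\omega_jp)\wedge(v_jp_j))/o_j$ obeys
$$q\le e^D\frac{\omega_jp}{\int\omega_jp},\qquad q\le e^{D'}p,\qquad q\le e^Dp_j.\tag{16}$$

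*Fourth, we construct the new priors.* Apply Lemma 1 with $s=2$ to $(\pi,\omega_j,4K_j)$, using (15) and the first two bounds in (16). Apply it again to $\nu_j$, with $\omega\equiv1$ and $K=\{0\}$, using the third bound. Both representations have law $q$, so they can be glued along their common sum:
$$\theta_0+Z_0+V_0+U_0=\theta_1+Z_1+U_1 .$$
Here $\theta_0\in\Theta_0$, $\theta_1\in\Theta_j$ and $V_0\in4K_j$, and $Z_i\sim N(0,2I_d)$ is independent of $\theta_i$. Moreover $E|U_i|^2\le4D$ and $E|U_0+V_0|^2\le4D'$.

Set $V=-V_0\in4K_j$ and $U=U_1-U_0$. Then
$$E|U|^2\le16D\le528\,t,\qquad E|V|^2\le16D'\le544\,t^2 .$$
For $c\ge4$, apply Lemma 2 with $2+2k=ct$, so that $k\ge ct/4$. Then replace $V$ by $0$ on the event $|V|>ct$, whose probability is at most $544/c^2$. We obtain priors on $\Theta_0$ and on $\Theta_j+(4K_j\cap\mathbb B(ct))$ whose mixtures at variance $ct$ are within total variation distance
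$$\sqrt{264/c}+66/c+544/c^2 .$$
This is at most $\alpha$ for large $c$, and (F1) concludes the proof. ∎

### 6.4. Proof of Proposition 2

By (F1), there are finite mixtures $p_0,p_1$ at variance $1$ over the two hypotheses with $\int p_0\wedge p_1\ge e^{-t^2}$. The normalized minimum $q$ satisfies $q\le e^{t^2}p_i$ for $i=0,1$.

Apply Lemma 1 to each mixture, with $s=1$, $\omega\equiv1$ and $K=\{0\}$, and glue the two representations. This gives $\theta_0+Z_0=\theta_1+Z_1+V$, with $\theta_0\in\Theta_0$, $\theta_1\in\Theta$ and $E|V|^2\le8t^2$.

For $c\ge2$, use Lemma 2 with $U=0$ and $1+2k=ct$, and truncate $V$ at $ct$ as above. The resulting total variation distance is at most $6/c+8/c^2$, which is at most $\alpha$ for large $c$. ∎

## APPENDIX

**Proof of Lemma 1.** Under $\mathbb P$, let $\theta\sim\mu$ and let $W$ be an independent Brownian motion in $\mathbb R^d$ on $[0,s]$. Define
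$$\frac{d\mathbb Q}{d\mathbb P}=\frac qp(\theta+W_s),\qquad\frac{d\mathbb H}{d\mathbb P}=\frac{\omega(\theta+W_s)}{\int\omega p}.$$
Under $\mathbb Q$, the vector $\theta+W_s$ has density $q$. The assumptions give $\mathrm{KL}(\mathbb Q\|\mathbb P)\le D'$ and $\mathrm{KL}(\mathbb Q\|\mathbb H)\le D$. Let $\mathbb Q_\theta$ and $\mathbb H_\theta$ be the conditional laws of $W$ given $\theta$. By the chain rule,
$$E_{\mathbb Q}\,\mathrm{KL}(\mathbb Q_\theta\|\mathbb W)\le D',\qquad E_{\mathbb Q}\,\mathrm{KL}(\mathbb Q_\theta\|\mathbb H_\theta)\le D.\tag{17}$$

Apply (F4) for each value of $\theta$. We get $W_r=\widetilde W_r+\int_0^ra$, where $\widetilde W$ is a Brownian motion under each $\mathbb Q_\theta$. In particular, $\widetilde W$ is independent of $\theta$ under $\mathbb Q$.

Let $b_r=\nabla\log(\omega*\varphi_{s-r})(\theta+W_r)$. This vector is a weighted average of values of $\nabla\log\omega$, so $sb_r\in K$. By Itô's formula,
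$$\frac{d\mathbb H_\theta}{d\mathbb W}=\exp\Big(\int_0^sb_r\cdot dW_r-\frac12\int_0^s|b_r|^2dr\Big).$$
Since $b$ is bounded, $\int b\cdot d\widetilde W$ has mean zero under $\mathbb Q_\theta$. Therefore
$$\mathrm{KL}(\mathbb Q_\theta\|\mathbb H_\theta)=E_{\mathbb Q_\theta}\int_0^s\Big(\frac{|a_r|^2}2-a_r\cdot b_r+\frac{|b_r|^2}2\Big)dr=\frac12E_{\mathbb Q_\theta}\int_0^s|a_r-b_r|^2dr .$$
Under $\mathbb Q$, take $Z=\widetilde W_s$, $V=\int_0^sb_r\,dr\in K$ and $U=\int_0^s(a_r-b_r)\,dr$. The two moment bounds follow from (17) and the Cauchy–Schwarz inequality. ∎

**Proof of Lemma 2.** Let $G,G'$ be independent $N(0,kI_d)$ vectors, independent of everything else. The vector $\theta_0+Z_0+G+G'$ has law $\mu_0*\varphi_{s+2k}$. It equals $S+U$, where
$$S=\theta_1+(V+G)+(Z_1+G').$$
Condition on all variables other than $G$ and $G'$. Joint convexity of relative entropy shows that the divergence between the laws of $S+U$ and $S$ is at most $E|U|^2/(4k)$. Pinsker's inequality gives the first term of the bound.

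Let $T=(\theta_1,V+G)$, and write $\mathcal I$ for mutual information. Since $Z_1$ is independent of $\theta_1$,
$$\mathcal I(Z_1;T)=\mathcal I(Z_1;V+G\mid\theta_1)\le \mathcal I\big((Z_1,\theta_1,V);V+G\big)\le\frac{E|V|^2}{2k}.$$
The last inequality compares the conditional law $N(V,kI_d)$ with $N(0,kI_d)$. Applying (F3) to the conditional law of $Z_1$ given $T$, we obtain
$$\mathcal I(Z_1+G';T)\le\frac s{s+k}\,\mathcal I(Z_1;T)\le\frac{sE|V|^2}{2k^2}.$$

By Pinsker's inequality, the joint law of $(T,Z_1+G')$ is within $\sqrt{sE|V|^2}/(2k)$ of the product of its marginals in total variation. Adding the three components maps the joint law to the law of $S$, and maps the product law to $\mu_1*\varphi_{s+2k}$. The triangle inequality completes the proof. ∎

## References

1. Armstrong, T.: Adaptive testing on a regression function at a point. Ann. Stat. **43** (2015). arXiv:1408.3536
2. Baraud, Y., Huet, S., Laurent, B.: Adaptive tests of linear hypotheses by model selection. Ann. Stat. **31**, 225–251 (2003)
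3. Blanc, G., Valiant, G.: Adaptive and oblivious statistical adversaries are equivalent. Proc. STOC (2025)
4. Blanchard, G., Carpentier, A., Gutzeit, M.: Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. Electron. J. Stat. **12** (2018). arXiv:1702.03760
5. Borell, C.: Positivity improving operators and hypercontractivity. Math. Z. **180**, 225–234 (1982)
6. Bun, M., Nissim, K., Stemmer, U., Vadhan, S.: Differentially private release and learning of threshold functions. Proc. FOCS (2015)
7. Diakonikolas, I., Gouleakis, T., Peebles, J., Price, E.: Sample-optimal identity testing with high probability. Proc. ICALP (2018)
8. Gayraud, G., Pouet, C.: Adaptive minimax testing in the discrete regression scheme. Probab. Theory Relat. Fields **133**, 531–558 (2005)
9. Gross, L.: Logarithmic Sobolev inequalities. Amer. J. Math. **97**, 1061–1083 (1975)
10. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. **58**, 13–30 (1963)
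11. Horowitz, J.L., Spokoiny, V.G.: An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. Econometrica **69**, 599–631 (2001)
12. Ingster, Yu.I.: Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. Math. Methods Stat. **2** (1993)
13. Ingster, Yu.I., Suslina, I.A.: Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York 2003
14. Ji, P., Nussbaum, M.: Sharp minimax adaptation over Sobolev ellipsoids in nonparametric testing. Electron. J. Stat. **11**, 4515–4562 (2017)
15. Juditsky, A., Nemirovski, A.: On nonparametric tests of positivity/monotonicity/convexity. Ann. Stat. **30**, 498–527 (2002)
16. Kim, I.: High-confidence minimax testing with prescribed errors. arXiv:2606.31593 (2026)
17. Kraft, C.: Some conditions for consistency and uniform consistency of statistical procedures. Univ. California Publ. Statist. **2** (1955)
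18. Le Cam, L.: Asymptotic Methods in Statistical Decision Theory. Springer, New York 1986
19. Lehec, J.: Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincaré Probab. Statist. **49**, 885–899 (2013)
20. Spokoiny, V.G.: Adaptive hypothesis testing using wavelets. Ann. Stat. **24**, 2477–2498 (1996)
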